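# A short proof of the 1/2-differential approximation for the strict rural postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict rural postman problem (SRPP) asks for an optimal Hamiltonian cycle through a prescribed matching of an undirected, edge-weighted complete graph. Monnot showed that its maximization and minimization versions are 1/2-differential approximable in polynomial time, and that this ratio is tight for his algorithm. His proof rests on explicit patchings of a 2-factor, which depend on the parity of its number of cycles. We replace these constructions by one greedy observation: two path covers with the same endpoints can be closed into Hamiltonian cycles by the same edges. The resulting proof needs no numbering of vertices and no parity cases. Repeating its main step also gives the known ratio 2/3 for the symmetric traveling salesman problem.

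**Keywords.** Approximation algorithms, differential ratio, rural postman, traveling salesman, 2-factor.

## 1. Introduction

A classical way to approximate a routing problem is to compute an optimal cover of the vertices by cycles, open each cycle, and join the resulting paths (see Fisher et al. [6]). Under the differential ratio, a solution is compared with both a best and a worst one. The joining edges must then be accounted for, and this is usually done by showing that they fit together into one more feasible solution.

For the symmetric traveling salesman problem (TSP), this method gives the ratio 2/3 (see Hassin and Khuller [7], Monnot [10]). Longer constructions give 3/4 − ε (Escoffier and Monnot [4]) and 3/4 (Amano and Makino [1]). These results concern tours with no prescribed edge. Monnot obtained the ratio 1/2 for Hamiltonian paths with two specified endpoints [11] and, more generally, for tours through a prescribed matching [9, Theorem 4.2]. The latter theorem is the subject of this paper.

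The proof in [9] builds two candidate tours from an optimal 2-factor, and a third tour which bounds the worst value. The joining edges are given by four indexed lists, two for each parity of the number of cycles. Six edge sets must therefore be shown to be Hamiltonian cycles. This is the combinatorial content of the theorem, and it is left to the reader there.

We keep Monnot's relaxation and his comparison of three tours, but show that nothing has to be designed. The first candidate may be patched *arbitrarily*. A single exchange of edges, found greedily, then turns the 2-factor into the second candidate and the first candidate into the third tour.

### 1.1. Notation and performance ratios

Throughout, $K_n=(V,E)$ is an undirected complete graph with $n\ge 3$ and weights $d:E\to\mathbb N$. No triangle inequality is assumed. We write $d(F)=\sum_{e\in F}d(e)$ and $d_{\max}=\max_{e\in E}d(e)$.

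Subgraphs are identified with their edge sets. A *2-factor* is a union of vertex-disjoint cycles covering $V$, each of length at least 3. A *tour* is a 2-factor with one cycle. We use one outside result: a maximum weight 2-factor of $K_n$ can be computed in polynomial time, by reduction to weighted matching (see Edmonds [3], Schrijver [12, Chapter 30]).

**Definition 1.1.** Let $OPT(I)$ and $WOR(I)$ be the best and the worst value of a feasible solution of an instance $I$. The *differential ratio* of a feasible solution $T$ is
$$\frac{d(T)-WOR(I)}{OPT(I)-WOR(I)},$$
taken to be 1 if the denominator vanishes. An *$r$-differential approximation* is a polynomial-time algorithm whose output always has differential ratio at least $r$. For positive weights, the *standard ratio* of $T$ is the smaller of $d(T)/OPT(I)$ and $OPT(I)/d(T)$.

As in [9], the ratio of an algorithm is a worst case over the instances and over the choices that the algorithm leaves free. Tightness is meant in this sense.

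Section 2 contains the greedy lemma, and Section 3 the algorithm and the theorem. Section 4, which the proof does not use, relates them to the original algorithm of [9] and to TSP.

## 2. Path covers with the same endpoints

**Definition 2.1.** A *path cover* is a union $F$ of vertex-disjoint paths covering $V$, each with at least one edge. Its *endpoints* are its vertices of degree one. A *completion* of $F$ is a set $B\subseteq E\setminus F$ such that $F\cup B$ is a tour.

**Lemma 2.2.** *Two path covers $F$ and $F'$ of $K_n$ with the same set $U$ of endpoints have a common completion, computable in polynomial time.*

*Proof.* We use induction on the even number $|U|$. If $U=\{u,v\}$, both covers are Hamiltonian paths from $u$ to $v$, and the edge $uv$ completes both.

If $|U|\ge4$, take any $u\in U$. Choose $v\in U$ different from $u$, from the other end of the path of $u$ in $F$, and from the other end of the path of $u$ in $F'$. At most three vertices are excluded, so $v$ exists. In each cover, $uv$ joins two different paths. Hence $F\cup\{uv\}$ and $F'\cup\{uv\}$ are path covers with endpoints $U\setminus\{u,v\}$. Add $uv$ to their common completion. ∎

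For $|U|\ge 4$, replacing each path by an edge turns the lemma into a statement on perfect matchings of a complete graph: for any two of them, there is a third which forms a Hamiltonian cycle with each. This relation between matchings has been studied for other purposes (see Kreweras [8], Fink [5], Caprara [2]). The lemma may well be folklore; our contribution is its use below.

## 3. The strict rural postman problem

**Definition 3.1.** An instance of SRPP is a triple $I=(K_n,E',d)$, where $E'\subseteq E$ is a matching, possibly empty. The feasible solutions are the tours containing $E'$. Their weight is to be maximized in Max SRPP and minimized in Min SRPP.

### 3.1. The algorithm

We open the cycles of an optimal 2-factor in two different ways. The first opening is closed arbitrarily, and the second by Lemma 2.2.

**[Common.Patching]**

*input:* an instance $(K_n,E',d)$;

*output:* a tour $SOL$ containing $E'$;

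1. Compute a 2-factor $M$ of optimal weight among those containing $E'$.
2. In each cycle of $M$, choose two distinct edges outside $E'$. Put one in $S_1$ and the other in $S_2$.
3. Take any completion $B_1$ of $M\setminus S_1$, and set $T_1=(M\setminus S_1)\cup B_1$.
4. Take any common completion $B_2$ of $M\setminus S_2$ and $T_1\setminus S_2$, and set $T_2=(M\setminus S_2)\cup B_2$.
5. Return the better of $T_1$ and $T_2$ as $SOL$.

**Theorem 3.2.** *For both Max SRPP and Min SRPP, [Common.Patching] is a $\frac12$-differential approximation. The constant is tight for this algorithm: on arbitrarily large instances, some executions have ratio exactly $\frac12$.*

*Proof.* Every 2-factor has $n$ edges. So replacing $d$ by $d_{\max}-d$ exchanges the two versions and preserves differential ratios, and it suffices to treat Max SRPP.

*Each step can be carried out in polynomial time.* For Step 1, add $nd_{\max}+1$ to the weight of each edge of $E'$ and compute a maximum weight 2-factor. It contains $E'$, since some tour does. Step 2 is possible because a cycle of length $\ell\ge3$ has at least $\lceil \ell/2\rceil\ge2$ edges outside any matching. For Step 3, join the paths end to end in a cycle.

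For Step 4, note that $S_2\subseteq M\setminus S_1\subseteq T_1$. Thus $S_2$ is a matching contained in both $M$ and $T_1$, with an edge in every cycle of each. Hence $M\setminus S_2$ and $T_1\setminus S_2$ are path covers with the same endpoints, namely the vertices of $S_2$, and Lemma 2.2 applies.

*The ratio.* By the choice of $B_2$, the set
$$W=(T_1\setminus S_2)\cup B_2$$
is a tour. The tours $T_1$, $T_2$ and $W$ are feasible, since no edge of $E'$ is ever removed. The same exchange of $S_2$ for $B_2$ turns $M$ into $T_2$ and $T_1$ into $W$, so
$$d(T_2)-d(M)=d(W)-d(T_1). \tag{3.1}$$
Every feasible tour is a 2-factor containing $E'$, so $d(M)\ge OPT(I)$. Therefore
$$2\,d(SOL)\ \ge\ d(T_1)+d(T_2)\ =\ d(M)+d(W)\ \ge\ OPT(I)+WOR(I), \tag{3.2}$$
which gives the ratio $\frac12$.

*Tightness.* As in [9], we use 4-cycles. For $p\ge2$, take the $4p$ vertices $a_i,b_i$ with $1\le i\le 2p$, put $a_{2p+1}=a_1$, and let
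$$E'=\{a_ib_i\}_{i\le 2p},\qquad H=\{b_ia_{i+1}\}_{i\le 2p},$$
$$S_1=\{a_{2j-1}a_{2j}\}_{j\le p},\qquad S_2=\{b_{2j-1}b_{2j}\}_{j\le p}.$$
Give weight 1 to the edges of $H\cup S_1\cup S_2$, and weight 0 to all others.

A 2-factor containing $E'$ has $2p$ other edges, so its weight is at most $2p$. This bound is reached by the tour $E'\cup H$, and also by the union of 4-cycles $M=E'\cup S_1\cup S_2$. Hence $OPT(I)=2p$, and the algorithm may select these sets $M,S_1,S_2$.

The edges of $B_1$ then join $a$-vertices to $a$-vertices. None lies in $S_1$, since it would close a 4-cycle. So $d(B_1)=0$, and likewise $d(B_2)=0$. It follows that $d(T_1)=d(T_2)=p$ and $WOR(I)=d(W)=0$. The ratio is exactly $\frac12$. ∎

The bounds of [9] for the standard ratio follow directly.

**Corollary 3.3.** *If all weights lie in $[a,ta]$ with $a>0$, then [Common.Patching] has standard ratio at least $\frac{t+1}{2t}$ for Max SRPP and at least $\frac2{t+1}$ for Min SRPP.*

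*Proof.* All tours have weight in $[na,nta]$. For Max SRPP, use $WOR(I)\ge OPT(I)/t$ in (3.2). For Min SRPP, Theorem 3.2 gives $2d(SOL)\le OPT(I)+WOR(I)\le(1+t)\,OPT(I)$. ∎

## 4. Some links with earlier algorithms

### 4.1. The original patching

Theorem 4.2 of [9] is worded for a particular algorithm, [Patching.SRP]. Its edge lists are no longer needed to approximate SRPP. For completeness, we check that they are one admissible choice in Steps 3 and 4, so that this wording is covered too.

That algorithm computes $M$ as in Step 1, with cycles $\Gamma_1,\dots,\Gamma_p$. If $p=1$ it returns $M$, as ours does. Otherwise it takes consecutive vertices $x_j,y_j,u_j,v_j$ on each $\Gamma_j$, with $x_jy_j,\,u_jv_j\notin E'$ (and $v_j=x_j$ on a triangle). It sets $S_1=\{x_jy_j\}_{j\le p}$ and $S_2=\{u_jv_j\}_{j\le p}$, and returns the better of the two sets $T_i=(M\setminus S_i)\cup B_i$, where:

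- $B_1$ consists of the edges $y_{2j-1}y_{2j}$ ($2j\le p$) and $x_{2j}x_{2j+1}$ ($2j<p$), together with $x_px_1$ if $p$ is even, or $y_px_1$ if $p$ is odd;
- $B_2$ consists of the edges $u_jv_{j+2}$ ($j\le p-2$), together with $u_{p-1}v_2,\ u_pv_1$ if $p$ is even, or $u_{p-1}v_1,\ u_pv_2$ if $p$ is odd.

**Proposition 4.1.** *Every execution of [Patching.SRP] is an execution of [Common.Patching]. Its differential ratio is $\frac12$, and this is tight.*

*Proof.* The set $B_1$ joins the paths of $M\setminus S_1$ in the cyclic order $1,2,\dots,p$. The set $B_2$ joins those of $M\setminus S_2$ in the cyclic order $1,3,5,\dots,2,4,6,\dots$.

It remains to see that $B_2$ completes $T_1\setminus S_2$. Write $[z,z']$ for the path of this cover from $z$ to $z'$. Its paths are
$$[v_{2j},v_{2j+1}],\ [u_{2j-1},u_{2j}]\qquad\text{for } j=1,\dots,\lfloor (p-1)/2\rfloor,$$
followed by $[v_p,v_1],\ [u_p,u_{p-1}]$ if $p$ is even, or by $[v_1,u_p]$ if $p$ is odd. The edges of $B_2$ join them cyclically in exactly this order. So Theorem 3.2 applies.

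On the tight instances above, the choice $(x_j,y_j,u_j,v_j)=(a_{2j-1},a_{2j},b_{2j},b_{2j-1})$ produces the sets $S_1,S_2$ used there, and hence the ratio $\frac12$. ∎

### 4.2. The traveling salesman problem

When the cycles have more edges outside $E'$, Step 4 can be repeated.

**Proposition 4.2.** *Suppose that every cycle of the 2-factor $M$ found in Step 1 has at least $k\ge2$ edges outside $E'$. Then a feasible tour of differential ratio at least $(k-1)/k$ can be computed in polynomial time.*

*Proof.* Again it suffices to treat maximization. Choose disjoint sets $S_1,\dots,S_k\subseteq M\setminus E'$, each with exactly one edge in every cycle. Build $T_1$ as in Step 3 and put $W_1=T_1$. For $i=2,\dots,k$, take a common completion $B_i$ of $M\setminus S_i$ and $W_{i-1}\setminus S_i$, and set
$$T_i=(M\setminus S_i)\cup B_i,\qquad W_i=(W_{i-1}\setminus S_i)\cup B_i .$$
By induction, $W_{i-1}$ is a tour containing $M\setminus(S_1\cup\dots\cup S_{i-1})$, and hence $S_i\cup E'$. So Lemma 2.2 applies at each stage, and all these tours are feasible.

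As in (3.1), we have $d(T_i)-d(M)=d(W_i)-d(W_{i-1})$. Summing gives
$$\sum_{i=1}^k d(T_i)=(k-1)\,d(M)+d(W_k)\ \ge\ (k-1)\,OPT(I)+WOR(I).$$
The best $T_i$ therefore has the required ratio. ∎

If $E'=\emptyset$, the hypothesis always holds with $k=3$. This recovers the 2/3-differential approximation of [7, 10] for symmetric TSP.

## 5. Conclusion

The ratio 1/2 for SRPP and the ratio 2/3 for TSP both follow from one count: while four endpoints remain, two path covers cannot forbid every partner of a given endpoint. The count fails for three covers, which may pair four endpoints in all three possible ways. Our tight instances concern only the patching algorithms above, and do not decide whether another polynomial-time algorithm can exceed 1/2 for SRPP.
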